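\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\dbC}{\mathbb{C}}
\newcommand{\dbE}{\mathbb{E}}
\newcommand{\dbP}{\mathbb{P}}
\newcommand{\dbR}{\mathbb{R}}
\newcommand{\dbS}{\mathbb{S}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\g}{\gamma}
\newcommand{\e}{\varepsilon}
\newcommand{\Up}{\Upsilon}
\DeclareMathOperator*{\esssup}{esssup}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\title{\bf A direct proof of the dynamic programming principle and the
viscosity property for delayed stochastic recursive control with monotone generator}
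\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
We give a short proof of the two main theorems of Wen, Wu and Zhang on delayed stochastic recursive control: the dynamic programming principle, and the viscosity solution property of the value function. The control set is compact, the state coefficients and the terminal cost are Lipschitz, and the generator is continuous, monotone with polynomial growth in $y$, and Lipschitz in the path and in $z$. Both theorems are derived from one elementary inequality for backward equations, and the generator is never approximated. The proof allows the generator to depend on $z$, a case which those authors left open for the second theorem. Their definition of viscosity solution has to be made precise. We prove the theorem when test functions touch the value function on whole histories, and also when they touch it only on delay windows and the time derivative follows the moving window. An example shows that the statement is false for windows with the plain partial time derivative.

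\medskip
\noindent{\bf Key words:} delayed stochastic recursive control, monotone generator, dynamic programming principle, Hamilton--Jacobi--Bellman equation, viscosity solution.

\medskip
\noindent{\bf AMS subject classifications.} 93E20, 60H10, 49L25, 90C39.

\section{Introduction}

In a stochastic recursive control problem the reward is the initial value of a backward stochastic differential equation (BSDE, for short). The basic economic example is the stochastic differential utility of Duffie--Epstein \cite{DE}. For Lipschitz generators, Peng \cite{Peng92,Peng97} proved the dynamic programming principle and showed that the value function is a viscosity solution of a Hamilton--Jacobi--Bellman (HJB, for short) equation.

Applications call for two extensions. The first is memory in the state equation, for which we refer to Mohammed \cite{Moh}. Fuhrman--Masiero--Tessitore \cite{FMT} studied forward-backward systems with delay, Chen--Wu \cite{CW} extended Peng's theorems to delayed systems, and Tang--Zhang \cite{TZ} treated path-dependent ones. The second is a generator which is only monotone in the utility variable, as the Epstein--Zin generator is. Without delay, Pu--Zhang \cite{PZ} handled such generators when they do not depend on $z$. Zhuo--Dong--Pu \cite{ZDP} allowed uniformly continuous dependence on $z$, and Wu--Zhang \cite{WZ} recently added jumps.

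Wen--Wu--Zhang \cite{WWZ} combined the two extensions. To describe the problem, write $X_s=X(\cdot\wedge s)$ for the history of a process at time $s$, and consider
\begin{equation}\label{SDE}
\begin{cases}
dX(s)=b(s,X_s,v(s))\,ds+\sigma(s,X_s,v(s))\,dW(s),& s\in[t,T],\\
X(s)=\g(s),& s\in[-\delta,t],
\end{cases}
\end{equation}
together with the BSDE
\begin{equation}\label{BSDE}
Y(s)=\Phi(X_T)+\int_s^Tg(\theta,X_\theta,Y(\theta),Z(\theta),v(\theta))\,d\theta-\int_s^TZ(\theta)\,dW(\theta).
\end{equation}
We denote the solution by $(X^{t,\g;v},Y^{t,\g;v},Z^{t,\g;v})$. The cost functional and the value function are
\begin{equation}\label{value}
J(t,\g;v)\triangleq Y^{t,\g;v}(t),\qquad u(t,\g)\triangleq\esssup_{v\in\cU}J(t,\g;v).
\end{equation}
The problem of \cite{WWZ} is the case in which the coefficients at time $s$ see only the window $[s-\delta,s]$ of the path. Theorem 3.5 of \cite{WWZ} is the dynamic programming principle. Theorem 3.14 there states that $u$ is a viscosity solution of the HJB equation if $g$ does not depend on $z$. Its proof truncates and mollifies $g$ and quotes the theorem for Lipschitz generators. It then passes to the limit twice, in the generators, the BSDEs, the value functions and the Hamiltonians, and uses the stability of viscosity solutions. Approximation and stability are also the method of \cite{PZ,WZ}.

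In this paper we prove both theorems directly, under the assumptions (A1)--(A6) of \cite{WWZ}, recalled in Section \ref{S2}, and with $g$ allowed to depend on $z$. The tool is Lemma \ref{key}. It bounds the distance from the solution of a BSDE to \emph{any} It\^o process by the amount by which that process fails to solve the BSDE. In this bound $g$ is evaluated only along the process we choose, so no Lipschitz constant in $y$ is needed. Different choices give the comparison theorem, the a priori estimates, the continuity of $u$ and, for a test function $\phi$, the expansion
\begin{equation}\label{intro}
\sup_{v\in\cU}\dbE\,G^{t,\g;v}_{t,t+h}\big[\phi(t+h,X^{t,\g;v}_{t+h})\big]=\phi(t+h,\g)+hH+o(h).
\end{equation}
Here $G$ is Peng's backward semigroup and $H$ is the Hamiltonian evaluated on $\phi$ at $(t,\g)$. The subsolution and supersolution inequalities are both read off from \eqref{intro}. Beyond textbook material, we quote only the solvability of \eqref{SDE} and \eqref{BSDE}, with the usual moment bounds for \eqref{SDE}. We use neither the Lipschitz case of the theorems, nor a stability theorem, nor an It\^o formula on path space.

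The closest earlier argument is that of Xiao--Fan--Tian \cite{XFT}, for Lipschitz generators without delay. They take the dynamic programming principle as known, apply It\^o's formula to the test function, and invoke the representation theorem for generators, which goes back to Briand--Coquet--Hu--M\'emin--Peng \cite{BCHMP}. They also remark that the version of that theorem in Fan--Jiang--Xu \cite{FJX} extends their method to monotone generators. Formula \eqref{intro} is a representation of the same kind. We prove it from scratch and uniformly in the control, which makes their separate argument by contradiction for subsolutions unnecessary.

Several other ingredients are borrowed. The proof of Lemma \ref{key} is the linearization of El Karoui--Peng--Quenez \cite{EPQ}, used only while a difference is positive; such one-sided arguments are familiar from comparison theorems, see \cite{FJ,WZ}. The approximation and pasting of controls in Lemma \ref{val} are Peng's \cite{Peng97}. Deducing the viscosity property from the generator of a monotone semigroup follows Fleming--Soner \cite[Chapter II]{FS}, and computing the generator of a delay equation by Taylor's formula follows Mohammed \cite{Moh}.

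One point about the statement must be made at the outset. The windows of \cite{WWZ} do not form a vector space, and a window loses its oldest part as time advances, so the definition of viscosity solution given there needs an interpretation. One may keep the old part of the path and use the ordinary partial derivative in time; this is Theorem \ref{HJBthm}. One may instead compare $\phi$ with $u$ on windows only and differentiate along the moving window; this is Theorem \ref{window}. Both theorems hold for every test function of class $C^{1,2}_{\rm Lip}$. If one compares on windows only and still uses the ordinary partial derivative, the assertion is false, even for $g=0$ (Example \ref{counter}). As in \cite{WWZ}, uniqueness of viscosity solutions is not considered.

Section \ref{S2} fixes the setting. Section \ref{S3} contains the main theorems, and Section \ref{S4} applies them to an Epstein--Zin utility with ambiguity. The lemmas are proved in Section \ref{S5}.

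\section{Preliminaries}\label{S2}

Let $W$ be a $d$-dimensional Brownian motion on a complete probability space $(\Omega,\sF,\dbP)$, with augmented filtration $(\sF_t)$, and write $\dbE_t=\dbE[\,\cdot\,|\sF_t]$. We denote by $S^2$ the continuous adapted processes with square-integrable supremum, and by $M^2$ the progressively measurable processes in $L^2(ds\otimes d\dbP)$. The set $\cU$ of admissible controls consists of the progressively measurable processes with values in a compact set $U\subset\dbR^m$.

Fix $T>0$ and $\delta\ge0$. Let $\dbC=C([-\delta,T];\dbR^n)$, with the supremum norm $\|\cdot\|$. The \emph{history} and the \emph{window} of $\g\in\dbC$ at time $t\in[0,T]$ are the elements of $\dbC$ given by
\[
\g_t(\theta)\triangleq\g(\theta\wedge t),\qquad (\pi_t\g)(\theta)\triangleq\g\big((t-\delta)\vee(\theta\wedge t)\big).
\]
As in Dupire \cite{Dup}, the state space is $\Lambda\triangleq\{(t,\g)\in[0,T]\times\dbC:\g=\g_t\}$. We assume that there are constants $L,\tilde L,M\ge0$, $\mu\in\dbR$ and $\kappa\ge1$ such that the following hold for all values of the arguments.
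\begin{itemize}
\item[(A1)] $b:[0,T]\times\dbC\times U\to\dbR^n$ and $\sigma:[0,T]\times\dbC\times U\to\dbR^{n\times d}$ are continuous in $t$.
\item[(A2)] $|b(t,\g,v)-b(t,\g',v')|+|\sigma(t,\g,v)-\sigma(t,\g',v')|\le L(\|\g-\g'\|+|v-v'|)$.
\item[(A3)] $\Phi:\dbC\to\dbR$, and $g:[0,T]\times\dbC\times\dbR\times\dbR^d\times U\to\dbR$ is continuous in $(t,y,v)$.
\item[(A4)] $|\Phi(\g)-\Phi(\g')|+|g(t,\g,y,z,v)-g(t,\g',y,z',v)|\le\tilde L(\|\g-\g'\|+|z-z'|)$.
\item[(A5)] $(y-y')[g(t,\g,y,z,v)-g(t,\g,y',z,v)]\le\mu|y-y'|^2$.
\item[(A6)] $|g(t,\g,y,z,v)-g(t,\g,0,z,v)|\le M(1+|y|^\kappa)$.
\end{itemize}
These assumptions are in force throughout. The letter $C$ denotes constants which may change from line to line and never depend on the control. All the coefficients are jointly continuous, and
\begin{equation}\label{growth}
|g(t,\g,y,z,v)|\le C(1+\|\g\|+|y|^\kappa+|z|).
\end{equation}

\begin{rmk}\label{delay}
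The path space of \cite{WWZ} is $\bigcup_tC([t-\delta,t];\dbR^n)$, and distances in it are measured after extending each path by constants on both sides. It is thus the subset $\dbC^\delta\triangleq\bigcup_t\pi_t\dbC$ of $\dbC$. The map $\g\mapsto\pi_t\g$ is $1$-Lipschitz and $t\mapsto\pi_t\g$ is continuous. Hence, if $b,\sigma,g,\Phi$ satisfy (A1)--(A6) on $\dbC^\delta$, as in \cite{WWZ}, then $b(t,\pi_t\g,v)$, $\sigma(t,\pi_t\g,v)$, $g(t,\pi_t\g,y,z,v)$ and $\Phi(\pi_T\g)$ satisfy them on $\dbC$ and define the same control problem. We call this the \emph{finite delay case}. In it, $u(t,\g)=u(t,\pi_t\g)$.
\end{rmk}

Let $\mathcal I_t$ be the set of $\sF_t$-measurable $\dbC$-valued random variables with finite moments of all orders. We allow them as initial paths in \eqref{SDE}. The first quoted result is the standard one for Lipschitz functional equations, obtained from Picard iteration and the Burkholder--Davis--Gundy and Gronwall inequalities; see \cite{Moh}.

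\begin{prop}\label{sde}
For $\Up\in\mathcal I_t$ and $v\in\cU$, equation \eqref{SDE} has a unique continuous adapted solution $X=X^{t,\Up;v}$. For $q\ge2$, $s\in[t,T]$ and a second such solution $X'=X^{t,\Up';v'}$,
\begin{align}
\dbE_t\|X_s-\Up_t\|^q&\le C_q(1+\|\Up\|^q)(s-t)^{q/2},\label{X1}\\
\dbE_t\|X-X'\|^2&\le C\|\Up-\Up'\|^2+C\,\dbE_t\int_t^T|v-v'|^2ds.\label{X2}
\end{align}
\end{prop}

The second is due to Pardoux \cite{Par}; see also \cite[Theorem 4.2]{BDHPS}. It is what makes \eqref{BSDE} meaningful.

\begin{prop}\label{bsde}
Let $0\le t\le r\le T$ and $\xi\in L^2(\sF_r)$. Let $f(s,y,z)$ be progressively measurable, $\tilde L$-Lipschitz in $z$ and continuous in $y$. Suppose that $f$ satisfies the inequalities in {\rm(A5)} and {\rm(A6)} and that $f(\cdot,0,0)\in M^2$. Then there is a unique $(Y,Z)\in S^2\times M^2$ on $[t,r]$ with
\[
dY=-f(s,Y,Z)\,ds+Z\,dW,\qquad Y(r)=\xi.
\]
\end{prop}

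\section{Main results}\label{S3}

\subsection{Dynamic programming principle}

The following inequality is the only estimate for BSDEs that we use.

\begin{lem}\label{key}
In the setting of Proposition \ref{bsde}, let $(\psi,\zeta)\in S^2\times M^2$ satisfy $d\psi=-a\,ds+\zeta\,dW$ on $[t,r]$, where $a$ is progressively measurable and integrable in time a.s. Then, for either choice of sign,
\[
\big[(Y(t)-\psi(t))^\pm\big]^2\le C\,\dbE_t\Big[\Big((\xi-\psi(r))^\pm+\int_t^r\big(f(s,\psi(s),\zeta(s))-a(s)\big)^\pm ds\Big)^2\Big],
\]
where $C$ depends only on $\mu$, $\tilde L$ and $T$. In particular, the same bound holds with absolute values in place of $(\cdot)^\pm$.
\end{lem}

The backward semigroup is defined by $G^{t,\g;v}_{t,r}[\xi]\triangleq Y(t)$, where $Y$ is given by Proposition \ref{bsde} with $f(s,y,z)=g(s,X^{t,\g;v}_s,y,z,v(s))$. Take for $\psi$ the solution with another terminal value $\xi'$. Then Lemma \ref{key} gives, for every constant $\e\ge0$,
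\begin{equation}\label{comp}
\xi\le\xi'+\e\quad\Longrightarrow\quad G^{t,\g;v}_{t,r}[\xi]\le G^{t,\g;v}_{t,r}[\xi']+C\e.
\end{equation}

\begin{lem}\label{val}
The value function is deterministic, and
\begin{equation}\label{Lip}
|u(t,\g)|\le C(1+\|\g\|),\qquad|u(t,\g)-u(t,\g')|\le C\|\g-\g'\|.
\end{equation}
If $\Up\in\mathcal I_t$, then $Y^{t,\Up;v}(t)\le u(t,\Up)$ a.s.\ for every $v\in\cU$, and for every $\e>0$ some $v\in\cU$ satisfies $Y^{t,\Up;v}(t)\ge u(t,\Up)-\e$ a.s.
\end{lem}

\begin{thm}[Dynamic programming principle]\label{DPP}
Assume {\rm(A1)--(A6)}. For $0\le t\le r\le T$ and $\g\in\dbC$,
\[
u(t,\g)=\esssup_{v\in\cU}G^{t,\g;v}_{t,r}\big[u(r,X_r^{t,\g;v})\big]=\sup_{v\in\cU}\dbE\,G^{t,\g;v}_{t,r}\big[u(r,X_r^{t,\g;v})\big].
\]
\end{thm}

\begin{proof}
Fix $v$, and write $X=X^{t,\g;v}$ and $G=G^{t,\g;v}_{t,r}$. If $v'$ agrees with $v$ before time $r$, uniqueness for the two equations gives $J(t,\g;v')=G[Y^{r,X_r;v'}(r)]$. By Lemma \ref{val}, $Y^{r,X_r;v}(r)\le u(r,X_r)$, and $v'$ can be chosen on $[r,T]$ so that $u(r,X_r)\le Y^{r,X_r;v'}(r)+\e$. Hence \eqref{comp} gives
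\[
J(t,\g;v)\le G[u(r,X_r)]\le J(t,\g;v')+C\e\le u(t,\g)+C\e.
\]
So $J(t,\g;v)\le G[u(r,X_r)]\le u(t,\g)$ for every $v$. By Lemma \ref{val}, a suitable $v$ brings the left side within any prescribed distance of $u(t,\g)$, almost surely. Both equalities follow.
\end{proof}

\subsection{Hamilton--Jacobi--Bellman equation}

The HJB equation of the problem is
\begin{equation}\label{HJB}
\begin{cases}
\partial_tu(t,\g)+H\big(t,\g,u(t,\g),\nabla_\g u(t,\g),\nabla^2_\g u(t,\g)\big)=0,&(t,\g)\in\Lambda,\ t<T,\\
u(T,\g)=\Phi(\g),&\g\in\dbC,
\end{cases}
\end{equation}
where, for $p\in\dbR^n$ and $A$ in the space $\dbS^n$ of symmetric matrices,
\begin{equation}\label{H}
H(t,\g,y,p,A)\triangleq\sup_{v\in U}\Big\{\langle p,b(t,\g,v)\rangle+\tfrac12\Tr\big(\sigma\sigma^*(t,\g,v)A\big)+g\big(t,\g,y,\sigma^*(t,\g,v)p,v\big)\Big\}.
\end{equation}
If $g$ does not depend on $z$, this is the Hamiltonian of \cite{WWZ}. As there, the class $C^{1,2}_{\rm Lip}$ of test functions consists of the continuous $\phi:[0,T]\times\dbC\to\dbR$ whose time derivative $\partial_t\phi$ and path derivatives $D\phi$, $D^2\phi$ are bounded and Lipschitz. For such functions G\^ateaux and Fr\'echet derivatives agree.

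Now $D\phi$ is a vector measure and $D^2\phi$ is a bilinear form, whereas $H$ takes a vector and a matrix. These are the parts of the derivatives that act on the present value of the path. To define them, fix $t<T$ and, for $0<h\le T-t$, put
\[
E_h\triangleq\{e\in\dbC:\ e=0\text{ on }[-\delta,t],\ e\text{ is constant on }[t+h,T]\}.
\]
If $(t,\g)\in\Lambda$, the continuations of $\g$ up to time $t+h$ are the paths $\g+e$ with $e\in E_h$, and $e(T)$ is the change in the present value.

\begin{lem}\label{der}
Let $\ell$ be a bounded linear form and $B$ a bounded symmetric bilinear form on $\dbC$. There are unique $p\in\dbR^n$ and $A\in\dbS^n$ such that
\[
\lim_{h\downarrow0}\ \sup_{e\in E_h,\,\|e\|\le1}\Big(|\ell(e)-\langle p,e(T)\rangle|+|B(e,e)-\langle Ae(T),e(T)\rangle|\Big)=0.
\]
The vector $p$ is the mass that the measure $\ell$ gives to $(t,T]$.
\end{lem}

We write $\nabla_\g\phi(t,\g)$ and $\nabla_\g^2\phi(t,\g)$ for the $p$ and $A$ obtained from $\ell=D\phi(t,\g)$ and $B=D^2\phi(t,\g)$. For instance, if $\phi(t,\g)=\varphi(t,\g(T))$, so that on $\Lambda$ it depends only on time and the present value, they are the usual gradient and Hessian of $\varphi$. We abbreviate
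\[
H[\phi](t,\g)\triangleq H\big(t,\g,\phi(t,\g),\nabla_\g\phi(t,\g),\nabla^2_\g\phi(t,\g)\big).
\]

\begin{defn}\label{visc}
A continuous function $u$ on $\Lambda$ is a \emph{viscosity subsolution} of \eqref{HJB} if $u(T,\cdot)\le\Phi$ and
\[
\partial_t\phi(t,\g)+H[\phi](t,\g)\ge0
\]
whenever $\phi\in C^{1,2}_{\rm Lip}$ satisfies $\phi\ge u$ on $\Lambda$, with equality at a point $(t,\g)\in\Lambda$ with $t<T$. A \emph{viscosity supersolution} is defined by reversing the three non-strict inequalities. A \emph{viscosity solution} is both.
\end{defn}

The usual conventions that $t<T$ and that $\phi=u$ at the extremum are tacit in \cite{WWZ}. They cannot be dropped: for $g=-y$ and $\Phi=0$ we have $u=0$, and $\phi=T-t$ and $\phi=1$ would violate the inequality.

\begin{prop}\label{cont}
The value function is continuous on $[0,T]\times\dbC$.
\end{prop}

\begin{proof}
Let $(t,\g)\in\Lambda$ and $r\in[t,T]$. Apply Lemma \ref{key} with the constant process $\psi=u(r,\g)$ and $\zeta=0$, $a=0$. By \eqref{growth}, \eqref{X1} and \eqref{Lip},
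\[
\big|G^{t,\g;v}_{t,r}[u(r,X^{t,\g;v}_r)]-u(r,\g)\big|\le C(1+\|\g\|^\kappa)\sqrt{r-t}.
\]
By Theorem \ref{DPP}, $|u(t,\g)-u(r,\g)|$ has the same bound. For a general $\g\in\dbC$ we have $u(s,\g)=u(s,\g_s)$ for all $s$, so the bound holds with the extra term $C\|\g_r-\g_t\|$. Together with \eqref{Lip}, this proves the claim.
\end{proof}

The next lemma is the expansion \eqref{intro}, with the terminal value written as a function of the increment of the path.

\begin{lem}\label{step}
Let $(t,\g)\in\Lambda$ with $t<T$, and let $(y,p,A)\in\dbR\times\dbR^n\times\dbS^n$. For small $h>0$, let $\phi_h:E_h\to\dbR$ be of class $C^2$, with $D^2\phi_h$ Lipschitz uniformly in $h$. Suppose that, as $h\downarrow0$, $\phi_h(0)\to y$ and
\begin{equation}\label{jet}
\sup_{e\in E_h,\,\|e\|\le1}\Big(|D\phi_h(0)e-\langle p,e(T)\rangle|+|D^2\phi_h(0)(e,e)-\langle Ae(T),e(T)\rangle|\Big)\to0.
\end{equation}
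Then
\[
\sup_{v\in\cU}\dbE\,G^{t,\g;v}_{t,t+h}\big[\phi_h(X^{t,\g;v}_{t+h}-\g)\big]=\phi_h(0)+hH(t,\g,y,p,A)+o(h).
\]
\end{lem}

\begin{thm}\label{HJBthm}
Assume {\rm(A1)--(A6)}, where $g$ may depend on $z$. The value function \eqref{value} is a viscosity solution of \eqref{HJB} in the sense of Definition \ref{visc}.
\end{thm}

\begin{proof}
The function $u$ is continuous and $u(T,\cdot)=\Phi$. Let $\phi\in C^{1,2}_{\rm Lip}$ satisfy $\phi\ge u$ on $\Lambda$, with equality at $(t,\g)\in\Lambda$, $t<T$. By Lemma \ref{der} and the continuity of $D\phi$ and $D^2\phi$, the functions $\phi_h(e)=\phi(t+h,\g+e)$ satisfy the hypotheses of Lemma \ref{step} with $(y,p,A)=(\phi,\nabla_\g\phi,\nabla^2_\g\phi)(t,\g)$. Theorem \ref{DPP}, \eqref{comp} and Lemma \ref{step} give
\begin{equation}\label{main}
\phi(t,\g)=\sup_{v\in\cU}\dbE\,G^{t,\g;v}_{t,t+h}\big[u(t+h,X^{t,\g;v}_{t+h})\big]\le\phi_h(0)+hH[\phi](t,\g)+o(h).
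\end{equation}
Subtract $\phi(t,\g)$, divide by $h$ and let $h\downarrow0$. This is the subsolution inequality. If $\phi\le u$ instead, \eqref{main} is reversed, and we get the supersolution inequality.
\end{proof}

In the finite delay case with $\delta=0$, the test functions $\varphi(t,\g(T))$ give the usual statement on $\dbR^n$. For $\delta>0$, the same proof works when $\phi$ is compared with $u$ on windows only.

\begin{thm}\label{window}
Assume {\rm(A1)--(A6)}, in the finite delay case with $\delta>0$. Let $\phi\in C^{1,2}_{\rm Lip}$, $t<T$, $\g\in\pi_t\dbC$ and $\phi(t,\g)=u(t,\g)$. If $\phi(s,\eta)\ge u(s,\eta)$ for all $s\in[t,T]$ and $\eta\in\pi_s\dbC$, then
\[
\liminf_{h\downarrow0}\frac{\phi(t+h,\pi_{t+h}\g)-\phi(t,\g)}{h}+H[\phi](t,\g)\ge0.
\]
If $\phi\le u$ at these points, the same expression with $\limsup$ is at most $0$.
\end{thm}

\begin{proof}
For $h\le\delta$ and $e\in E_h$ we have $\pi_{t+h}(\g+e)=\pi_{t+h}\g+e$. So $\phi_h(e)=\phi(t+h,\pi_{t+h}\g+e)$ is at least (respectively, at most) $u(t+h,\g+e)$. Since $\pi_{t+h}\g\to\g$, Lemma \ref{step} applies with the same $(y,p,A)$ as before, and \eqref{main} (respectively, its reverse) holds.
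\end{proof}

\begin{rmk}
In \cite{CW,FMT,Moh} windows are translated to $[-\delta,0]$ and test functions are smooth on $[0,T]\times C([-\delta,0];\dbR^n)$. These are covered too. The proof of Lemma \ref{der} applies with $[-h,0)$ and $\{0\}$ in place of $(t,t+h)$ and $(t,T]$, so that $p$ is the atom of the derivative at $0$. The proof of Theorem \ref{window} is then unchanged. Its difference quotient tends to $\partial_t\phi+\mathcal S\phi$ if $\phi$ is in the domain of the shift generator $\mathcal S$, which is the form of the equation in \cite{CW}.
\end{rmk}

The following example is not used in any proof. It shows that $\pi_{t+h}\g$ cannot be replaced by $\g$ in Theorem \ref{window}, even if $\phi\ge u$ on all of $[0,T]\times\dbC^\delta$. So \cite[Theorem 3.14]{WWZ} cannot be read in that way.

\begin{exm}\label{counter}
Take $n=1$, $\delta=T=1$, $b=1$, $\sigma=0$, $g=0$ and $\Phi(\eta)=-\max_{0\le\theta\le1}|\eta(\theta)-\eta(0)-\theta|$. Then $u(s,\eta)=-\max_{0\le\theta\le s}|\eta(\theta)-\eta(0)-\theta|$. Define $\phi\in C^{1,2}_{\rm Lip}$ and $\g\in\pi_0\dbC$ by
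\[
\phi(s,\eta)=-\frac s2+7\int_0^1\sin^2\big(\eta(x^3-1)-x\big)\,dx,\qquad\g(\theta)=\big(1+(\theta\wedge0)\big)^{1/3}.
\]
Let $s,r\in[0,1]$ and $\eta\in\pi_r\dbC$. As $\eta$ is constant on $[r,1]$, we have $u(s,\eta)\le(r-s)/2$. As $\eta$ equals a constant $c$ on $[-1,r-1]$, the integral is at least
\[
\int_0^\alpha\sin^2(c-x)\,dx\ge\frac{\alpha-\sin\alpha}2\ge\frac{r}{14},\qquad\alpha=r^{1/3}.
\]
Hence $\phi\ge u$ on $[0,1]\times\dbC^\delta$. At $(0,\g)$ we have $\phi=u=0$ and $D\phi=0$, so $\partial_t\phi+H[\phi]=-\frac12<0$ there.
\end{exm}

\section{Applications}\label{S4}

Since $g$ may depend on $z$, the consumption model of \cite[Section 4]{WWZ} can include ambiguity aversion in the sense of Chen--Epstein \cite{CE}. Let $n=d=1$, and let the capital satisfy
\[
dX(s)=[l(s)F(\pi_sX)-c(s)]\,ds+\Sigma(\pi_sX)\,dW(s).
\]
Here $F$ is bounded and Lipschitz, $\Sigma$ is Lipschitz, and labor and consumption $(l,c)$ take values in $U=[l_1,l_2]\times[0,\bar c]$. Let the terminal utility $\Phi\le0$ be Lipschitz. For $\vartheta>0$, $\rho>1$, $0<\alpha<1$ and $k\ge0$, put
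\[
g_0(y,c)=\frac{\vartheta}{\alpha}\Big[c^\alpha\big((\rho-1)y^-\big)^{\kappa}+(\rho-1)y\Big],\qquad\kappa=1+\frac{\alpha}{\rho-1},\qquad g=g_0(y,c)-k|z|.
\]
For $y\le0$, $g_0$ is the Epstein--Zin generator with risk aversion $\rho$ and elasticity of intertemporal substitution $1/(1-\alpha)$. Its first term is nonincreasing in $y$, so (A1)--(A6) hold with $\mu=\vartheta(\rho-1)/\alpha$. Lemma \ref{key} with $\psi=0$ shows that $Y\le0$, so the values of $g_0$ for $y>0$ play no role. By Theorem \ref{HJBthm}, the value function is a viscosity solution of
\[
\partial_tu+\tfrac12\Sigma(\pi_t\g)^2\nabla^2_\g u-k|\Sigma(\pi_t\g)\nabla_\g u|+\sup_{(l,c)\in U}\big\{[lF(\pi_t\g)-c]\nabla_\g u+g_0(u,c)\big\}=0
\]
with $u(T,\cdot)=\Phi$.

\section{Proof of the auxiliary results}\label{S5}

\begin{proof}[Proof of Lemma \ref{key}]
We treat the sign $+$. The other case follows by changing the signs of all the processes and replacing $f$ by $-f(s,-y,-z)$. Put
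\[
\Delta=Y-\psi,\qquad k=(f(\cdot,\psi,\zeta)-a)^+,\qquad\tau=r\wedge\inf\{s\ge t:\Delta(s)\le0\},
\]
and let $\lambda=\tilde L(Z-\zeta)/|Z-\zeta|$, with $0/0=0$. On $[t,\tau)$ we have $\Delta>0$, so monotonicity in $y$ and the Lipschitz condition in $z$ give
\[
f(s,Y,Z)-a\le\mu\Delta+\langle\lambda,Z-\zeta\rangle+k.
\]
Let $\Gamma>0$ solve $d\Gamma=\Gamma(\mu\,ds+\lambda\,dW)$ with $\Gamma(t)=1$, and put $\Gamma^*=\sup_{[t,r]}\Gamma$. Since $|\lambda|\le\tilde L$, we have $\dbE_t[(\Gamma^*)^2]\le C$. By the product rule, the drift of $\Gamma\Delta$ on $[t,\tau)$ is at least $-\Gamma k$. As $\sup|\Gamma\Delta|$ is integrable, localization gives
\[
\Delta(t)\le\dbE_t\Big[\Gamma(\tau)\Delta(\tau)+\int_t^\tau\Gamma k\,ds\Big]\le\dbE_t\Big[\Gamma^*\Big(\Delta(r)^++\int_t^rk\,ds\Big)\Big],
\]
because $\Delta(\tau)\le0$ when $\tau<r$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

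\begin{proof}[Proof of Lemma \ref{val}]
Only the values of the controls on $[t,T]$ matter here.

\smallskip
\textbf{Step 1.} Let $(X,Y,Z)$ and $(X',Y',Z')$ correspond to $(\Up,v)$ and $(\Up',v')$ in $\mathcal I_t\times\cU$. Lemma \ref{key} on $[s,T]$ with $\psi=0$ gives $|Y(s)|^2\le C\,\dbE_s[1+\|X\|^2]$. Hence $|Y(t)|\le C(1+\|\Up\|)$ and $\sup_s\dbE|Y(s)|^{2\kappa}<\infty$. Write $\Theta=(s,X_s,Y(s),Z(s))$. Lemma \ref{key} for $Y'$ with $(\psi,\zeta)=(Y,Z)$, together with (A4) and \eqref{X2}, gives
\begin{equation}\label{stab}
|Y'(t)-Y(t)|^2\le C\|\Up'-\Up\|^2+C\,\dbE_t\int_t^T\big(|v'-v|^2+|g(\Theta,v')-g(\Theta,v)|^2\big)ds.
\end{equation}
This has two consequences.
\begin{itemize}
\item[(a)] On any event of $\sF_t$ on which $v'=v$, we have $|Y'(t)-Y(t)|\le C\|\Up'-\Up\|$.
\item[(b)] If $\Up'\to\Up$ in $L^2$ and $v'\to v$ in measure, then $Y'(t)\to Y(t)$ in $L^2$. This follows by dominated convergence, since $g$ is continuous and $\sup_{w\in U}|g(\Theta,w)|\in M^2$ by \eqref{growth}.
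\end{itemize}

\textbf{Step 2.} Let $(\sF^t_s)_{s\ge t}$ be the augmented filtration of $W(\cdot)-W(t)$, and let $\cU^t$ be the set of controls that are progressively measurable for it. If $v\in\cU^t$ and $\g\in\dbC$, both equations can be solved in this filtration, so $J(t,\g;v)$ is a constant. By Step 1, the deterministic function $\bar u(\g)=\sup_{v\in\cU^t}J(t,\g;v)$ satisfies the bounds \eqref{Lip}. We claim that
\begin{equation}\label{upper}
Y^{t,\Up;v}(t)\le\bar u(\Up)\qquad\text{for all }(\Up,v)\in\mathcal I_t\times\cU.
\end{equation}
By (a), this holds if $(\Up,v)$ coincides with an element of $\dbC\times\cU^t$ on each set of a finite $\sF_t$-measurable partition. Such pairs are dense for the convergence in (b). Indeed, $\Up$ is a limit of simple random variables because $\dbC$ is separable, and $v$ is a limit of adapted step processes with finitely many values in $U$. Moreover, since $\sF_s=\sF_t\vee\sF^t_s$, each event of $\sF_s$ used by such a process can be approximated by finite unions of sets $A\cap A'$ with $A\in\sF_t$ and $A'\in\sF^t_s$. So \eqref{upper} follows from (b) and the Lipschitz continuity of $\bar u$. Taking $\Up=\g$ shows that $u(t,\g)=\bar u(\g)$.

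\smallskip
\textbf{Step 3.} Let $(\g^i)$ be a dense sequence in $\dbC$, and choose $v^i\in\cU^t$ with $J(t,\g^i;v^i)\ge u(t,\g^i)-\e$. Let $A_i\in\sF_t$ be the event that $i$ is the first index with $\|\Up-\g^i\|<\e$, and put $v=\sum_i1_{A_i}v^i$. By (a) and \eqref{Lip}, on $A_i$ we have
\[
Y^{t,\Up;v}(t)\ge J(t,\g^i;v^i)-C\e\ge u(t,\Up)-(2C+1)\e.
\]
As $\e>0$ is arbitrary, this proves the last assertion.
\end{proof}

\begin{proof}[Proof of Lemma \ref{der}]
Uniqueness holds because $e(T)$ ranges over the unit ball of $\dbR^n$. For $e\in E_h$, the function $e-e(T)1_{(t,T]}$ vanishes outside $(t,t+h)$, and $|\ell|((t,t+h))\to0$. This proves the assertion about $\ell$.

For $B$, we first show by the classical device of random signs that
\[
\beta_k\triangleq\sup\{|B(e,e)|:\ e\in E_k,\ e(T)=0,\ \|e\|\le1\}\to0\quad\text{as }k\downarrow0.
\]
Otherwise $\beta_k>c>0$ for all $k$. Each $e$ in this supremum is a uniform limit of such functions that vanish near $t$. So we can choose successively $e_1,e_2,\dots$ in the unit ball, with disjoint supports and $|B(e_i,e_i)|>c$. Passing to a subsequence, we may assume that all $B(e_i,e_i)$ have the same sign. Every sum $e=\sum_{i\le j}\pm e_i$ has norm at most $1$, and averaging $B(e,e)$ over the signs gives $jc\le\|B\|$. This is impossible for large $j$.

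Now fix $k$ and let $\chi(\theta)=\min\{(\theta-t)^+/k,1\}$. If $h\le k$, $e\in E_h$, $\|e\|\le1$ and $x=e(T)$, then
\[
|B(e,e)-2B(\chi x,e)+B(\chi x,\chi x)|=|B(e-\chi x,e-\chi x)|\le4\beta_k.
\]
Apply the first paragraph to the linear forms $B(\chi x,\cdot)$, with $x$ in a basis of $\dbR^n$. We obtain $A_k\in\dbS^n$ with
\[
\limsup_{h\downarrow0}\ \sup_{e\in E_h,\,\|e\|\le1}|B(e,e)-\langle A_ke(T),e(T)\rangle|\le4\beta_k.
\]
Hence $A_k-A_{k'}$ has operator norm at most $4(\beta_k+\beta_{k'})$, and $A=\lim_{k\downarrow0}A_k$ has the required property.
\end{proof}

\begin{proof}[Proof of Lemma \ref{step}]
Write $r=t+h$, $X=X^{t,\g;v}$, $e=X_r-\g\in E_h$ and $\xi=\phi_h(e)$. All terms $o(\cdot)$ and $O(\cdot)$ below are uniform in $v\in\cU$. We freeze every argument of the coefficients except the control:
\[
\bar b(s)=b(t,\g,v(s)),\quad\bar\sigma(s)=\sigma(t,\g,v(s)),\quad\bar z(s)=\bar\sigma(s)^*p,\quad\bar g(s)=g(t,\g,y,\bar z(s),v(s)).
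\]
These processes are bounded uniformly in $v$.

\smallskip
\textbf{Step 1.} We expand $\xi$. By \eqref{X1}, $\dbE\|e\|^q=O(h^{q/2})$ for $q\ge2$. On $[t,r]$, the coefficients of \eqref{SDE} differ from $\bar b$ and $\bar\sigma$ by at most $L\|e\|+o(1)$, by (A2) and uniform continuity on $[0,T]\times\{\g\}\times U$. Therefore
\begin{equation}\label{mom}
\|\dbE e\|=O(h),\qquad\dbE e(T)=\dbE\int_t^r\bar b\,ds+o(h),\qquad\dbE\Big|e(T)-\int_t^r\bar\sigma\,dW\Big|^2=o(h).
\end{equation}
Taylor's formula and \eqref{jet} give
\[
\xi=\phi_h(0)+\langle p,e(T)\rangle+\tfrac12\langle Ae(T),e(T)\rangle+\ell_h(e)+R,\qquad|R|\le o(1)\|e\|^2+C\|e\|^3,
\]
where $\ell_h$ is a deterministic linear form on $E_h$ of norm $o(1)$. In particular $\dbE\ell_h(e)=\ell_h(\dbE e)=o(h)$. With \eqref{mom} and It\^o's isometry, we obtain
\begin{gather}
\dbE\xi=\phi_h(0)+\dbE\int_t^r\Big(\langle p,\bar b\rangle+\tfrac12\Tr(\bar\sigma\bar\sigma^*A)\Big)ds+o(h),\label{mean}\\
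\dbE\Big|\xi-\phi_h(0)-\int_t^r\bar z\,dW\Big|^2=o(h),\qquad\dbE|\xi-y|^{2\kappa}=o(1).\label{fluct}
\end{gather}

\textbf{Step 2.} We compare with the BSDE whose generator is $\bar g$. Let $\psi(s)=\dbE_s[\xi+\int_s^r\bar g\,d\theta]$. By martingale representation, $d\psi=-\bar g\,ds+\zeta\,dW$ with $\zeta\in M^2$, and
\[
\int_t^r(\zeta-\bar z)\,dW=N-\dbE_tN,\qquad\text{where }N=\xi-\phi_h(0)-\int_t^r\bar z\,dW+\int_t^r\bar g\,ds.
\]
So \eqref{fluct}, It\^o's isometry and Jensen's inequality give
\begin{equation}\label{close}
\dbE\int_t^r|\zeta-\bar z|^2ds\le\dbE N^2=o(h),\qquad\sup_{s\in[t,r]}\dbE|\psi(s)-y|^{2\kappa}=o(1).
\end{equation}
For each $\e>0$ there is a constant $C_\e$, independent of $h$ and $v$, such that on $[t,r]$
\[
|g(s,X_s,\psi,\zeta,v)-\bar g|\le\tilde L\big(\|e\|+|\zeta-\bar z|\big)+\e+C_\e\big(h+|\psi-y|^\kappa\big).
\]
To see this, first replace $(X_s,\zeta)$ by $(\g,\bar z)$ using (A4). Then use the uniform continuity of $g$ on compact sets where $h+|\psi-y|^\kappa$ is small, and \eqref{growth} elsewhere. By \eqref{close}, and since $\e$ is arbitrary, $\dbE\int_t^r|g(s,X_s,\psi,\zeta,v)-\bar g|^2ds=o(h)$. As $\psi(r)=\xi$, Lemma \ref{key} and the Cauchy--Schwarz inequality in time yield
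\[
\dbE\big|G^{t,\g;v}_{t,r}[\xi]-\psi(t)\big|^2\le Ch\,\dbE\int_t^r|g(s,X_s,\psi,\zeta,v)-\bar g|^2ds=o(h^2).
\]
Since $\dbE\psi(t)=\dbE\xi+\dbE\int_t^r\bar g\,ds$, it follows from \eqref{mean} that
\[
\dbE\,G^{t,\g;v}_{t,r}[\xi]=\phi_h(0)+\dbE\int_t^r\Big(\langle p,\bar b\rangle+\tfrac12\Tr(\bar\sigma\bar\sigma^*A)+\bar g\Big)ds+o(h).
\]
The integrand is the expression in braces in \eqref{H}, evaluated at $v(s)$. It is at most $H(t,\g,y,p,A)$, with equality for a suitable constant control. Taking the supremum over $v$ completes the proof.
\end{proof}

\section{Conclusion}

Under (A1)--(A6), Lemma \ref{key} gives the dynamic programming principle and a short-time expansion of the backward semigroup that is uniform in the control. Together they give the viscosity property, on histories (Theorem \ref{HJBthm}) and on moving windows (Theorem \ref{window}). The dependence of $g$ on $z$, left open in \cite{WWZ}, costs only the process $\lambda$ in the proof of Lemma \ref{key} and the first estimate in \eqref{close}.

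\begin{thebibliography}{99}

\bibitem{BCHMP} P. Briand, F. Coquet, Y. Hu, J. M\'emin and S. Peng, A converse comparison theorem for BSDEs and related properties of $g$-expectation, \emph{Electron. Commun. Probab.} 5 (2000), 101--117.

\bibitem{BDHPS} P. Briand, B. Delyon, Y. Hu, E. Pardoux and L. Stoica, $L^p$ solutions of backward stochastic differential equations, \emph{Stochastic Process. Appl.} 108 (2003), 109--129.

\bibitem{CW} L. Chen and Z. Wu, Dynamic programming principle for stochastic recursive optimal control problem with delayed systems, \emph{ESAIM Control Optim. Calc. Var.} 18 (2012), 1005--1026.

\bibitem{CE} Z. Chen and L. Epstein, Ambiguity, risk, and asset returns in continuous time, \emph{Econometrica} 70 (2002), 1403--1443.

\bibitem{DE} D. Duffie and L. Epstein, Stochastic differential utility, \emph{Econometrica} 60 (1992), 353--394.

\bibitem{Dup} B. Dupire, Functional It\^o calculus, \emph{Quant. Finance} 19 (2019), 721--729.

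\bibitem{EPQ} N. El Karoui, S. Peng and M. C. Quenez, Backward stochastic differential equations in finance, \emph{Math. Finance} 7 (1997), 1--71.

\bibitem{FJ} S. Fan and L. Jiang, A generalized comparison theorem for BSDEs and its applications, \emph{J. Theoret. Probab.} 25 (2012), 50--61.

\bibitem{FJX} S. Fan, L. Jiang and Y. Xu, Representation theorem for generators of BSDEs with monotonic and polynomial-growth generators in the space of processes, \emph{Electron. J. Probab.} 16 (2011), 830--844.

\bibitem{FS} W. H. Fleming and H. M. Soner, \emph{Controlled Markov Processes and Viscosity Solutions}, 2nd ed., Springer, 2006.

\bibitem{FMT} M. Fuhrman, F. Masiero and G. Tessitore, Stochastic equations with delay: optimal control via BSDEs and regular solutions of Hamilton--Jacobi--Bellman equations, \emph{SIAM J. Control Optim.} 48 (2010), 4624--4651.

\bibitem{Moh} S.-E. A. Mohammed, \emph{Stochastic Functional Differential Equations}, Pitman, 1984.

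\bibitem{Par} E. Pardoux, BSDEs, weak convergence and homogenization of semilinear PDEs, in \emph{Nonlinear Analysis, Differential Equations and Control}, Kluwer, 1999, 503--549.

\bibitem{Peng92} S. Peng, A generalized dynamic programming principle and Hamilton--Jacobi--Bellman equation, \emph{Stochastics Stochastics Rep.} 38 (1992), 119--134.

\bibitem{Peng97} S. Peng, Backward stochastic differential equations: stochastic optimization theory and viscosity solutions of HJB equations, in \emph{Topics on Stochastic Analysis} (in Chinese), Science Press, Beijing, 1997, 85--138.

\bibitem{PZ} J. Pu and Q. Zhang, Dynamic programming principle and associated Hamilton--Jacobi--Bellman equation for stochastic recursive control problem with non-Lipschitz aggregator, \emph{ESAIM Control Optim. Calc. Var.} 24 (2018), 355--376.

\bibitem{TZ} S. Tang and F. Zhang, Path-dependent optimal stochastic control and viscosity solution of associated Bellman equations, \emph{Discrete Contin. Dyn. Syst.} 35 (2015), 5521--5553.

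\bibitem{WWZ} J. Wen, Zhen Wu and Q. Zhang, Dynamic programming principle for delayed stochastic recursive optimal control problem and HJB equation with non-Lipschitz generator, arXiv:2205.03052.

\bibitem{WZ} Zihao Wu and Q. Zhang, Viscosity solutions of Hamilton--Jacobi--Bellman integro-differential equations with non-Lipschitz running costs, arXiv:2611.31830.

\bibitem{XFT} L. Xiao, S. Fan and D. Tian, Probabilistic interpretation of HJB equations by the representation theorem for generators of BSDEs, arXiv:1701.03871.

\bibitem{ZDP} Y. Zhuo, Y. Dong and J. Pu, Dynamic programming principle and viscosity solutions of Hamilton--Jacobi--Bellman equations for stochastic recursive control problem with non-Lipschitz generator, \emph{Appl. Math. Optim.} 82 (2020), 851--887.

\end{thebibliography}
\end{document}
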